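# A Short Proof of the Convergence Theorem for ORDA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reprove the main convergence theorem of Chen, Lin and Peña [1] for optimal regularized dual averaging (ORDA). The setting is theirs: a convex composite objective, unbiased stochastic gradients of bounded variance, and a distance function of quadratic growth. We obtain both the pathwise bound and the bound in expectation, with the original constants, for convex and strongly convex losses at once. The error terms of the theorem are built into the function that ORDA minimizes. The pathwise bound then follows from one induction, whose only auxiliary fact is that a strongly convex function grows quadratically away from its minimizer.

## 1 Setting for ORDA

Let $\mathcal X\subseteq\mathbb R^n$ be closed and convex, and let $\|\cdot\|$ be a norm with dual norm $\|\cdot\|_*$. We minimize $\phi=f+h$ over $\mathcal X$ and assume that a minimizer $x^*$ exists. The regularizer $h$ is proper, lsc and convex on $\mathcal X$. The convex loss $f$ has subgradients $f'(y)$ such that, for constants $\tilde\mu,L,M\ge0$,

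$$
\frac{\tilde\mu}{2}\|x-y\|^2\le f(x)-f(y)-\langle f'(y),x-y\rangle\le\frac L2\|x-y\|^2+M\|x-y\|,\qquad x,y\in\mathcal X. \tag{1}
$$

A measurable stochastic gradient $G$ satisfies $\mathbb E\,G(y,\xi)=f'(y)$ and $\mathbb E\|G(y,\xi)-f'(y)\|_*^2\le\sigma^2$ for every $y\in\mathcal X$.

For $m\ge0$, we call $\psi$ *$m$-strongly convex* if, for all $u,z\in\mathcal X$ and $s\in(0,1)$,

$$
\psi(su+(1-s)z)\le s\psi(u)+(1-s)\psi(z)-\frac m2s(1-s)\|u-z\|^2 .
$$

The distance function $V$ is continuous, is $1$-strongly convex in its first argument, and satisfies

$$
\frac12\|x-y\|^2\le V(x,y)\le\frac\tau2\|x-y\|^2,\qquad x,y\in\mathcal X, \tag{2}
$$

for some $\tau\ge1$. The quadratically growing Bregman distances of [1] have these properties.

**The algorithm.** Given $x_0\in\mathcal X$, $\Gamma\ge L$ and $c\ge0$, set

$$
\mu=\frac{\tilde\mu}{\tau},\qquad \theta_t=\frac2{t+2},\qquad \nu_t=\frac2{t+1},\qquad \gamma_t=c(t+1)^{3/2}+\tau\Gamma,\qquad b_t=\mu+\theta_t^2\gamma_t .
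$$

Let $\xi_0,\xi_1,\dots$ be i.i.d. samples and write $G_t=G(y_t,\xi_t)$. Starting from $y_0=z_0=x_0$, ORDA computes

$$
y_t=\frac{(1-\theta_t)b_t\,x_t+\theta_t(b_t-\theta_t\mu)\,z_t}{b_t-\theta_t^2\mu}\qquad(t\ge1), \tag{3}
$$

$$
z_{t+1}=\arg\min_{x\in\mathcal X}\Big\{\sum_{i=0}^t\frac{\langle G_i,x\rangle+h(x)+\mu V(x,y_i)}{\nu_i}+\gamma_{t+1}V(x,x_0)\Big\}, \tag{4}
$$

$$
x_{t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle G_t,x\rangle+h(x)+\frac{b_t}{\tau\theta_t^2}V(x,y_t)\Big\}. \tag{5}
$$

## 2 Proof of the Convergence Bound for ORDA

**Theorem 1** (Theorem 1 in [1]). *In the setting of Section 1, suppose that $c>0$ if $\mu=0$. Define*

$$
\Delta_t=G_t-f'(y_t),\qquad
\eta_t=\frac{\mu}{\tau\theta_t}+\frac{\theta_t\gamma_t}{\tau}-\theta_tL,\qquad
\hat z_t=\frac{\theta_t\mu}{b_t}\,y_t+\Big(1-\frac{\theta_t\mu}{b_t}\Big)z_t .
$$

*Thus $\hat z_t$ lies on the segment $[y_t,z_t]$ and equals $z_t$ if $\mu=0$. For every $t\ge0$ and every realization of the samples,*

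$$
\phi(x_{t+1})-\phi(x^*)\le\theta_t\nu_t\left[\gamma_{t+1}V(x^*,x_0)+\sum_{i=0}^t\frac{(\|\Delta_i\|_*+M)^2}{2\eta_i\nu_i}+\sum_{i=0}^t\frac{\langle\Delta_i,x^*-\hat z_i\rangle}{\nu_i}\right]. \tag{6}
$$

*Moreover,*

$$
\mathbb E\,\phi(x_{t+1})-\phi(x^*)\le\theta_t\nu_t\left[\gamma_{t+1}V(x^*,x_0)+\sum_{i=0}^t\frac{\sigma^2+M^2}{\eta_i\nu_i}\right]. \tag{7}
$$

The conditions on $c$ and $\Gamma$ make $b_t$ and $\eta_t$ positive. They also give the objectives in Eq. (4) and Eq. (5) positive moduli of strong convexity, so the iterates are well defined.

The argument uses Nesterov's estimate sequence invariant [2], in the form found in Lemmas 2 and 4 of [3]. Those lemmas concern a different method, with smooth $f$ and exact gradients. The following standard fact is the only preparation needed (see, e.g., Eq. (11) in [3]).

**Proposition 1.** *If $z$ minimizes a proper $m$-strongly convex function $\psi$ on $\mathcal X$, then $\psi(u)\ge\psi(z)+\frac m2\|u-z\|^2$ for all $u\in\mathcal X$.*

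*Proof of Proposition 1.* In the definition of strong convexity, the left side is at least $\psi(z)$. Subtract $\psi(z)$, divide by $s$, and let $s\downarrow0$. ∎

Put $A_t=\sum_{i=0}^t1/\nu_i=(t+1)(t+2)/4$ and $A_{-1}=0$. For $t\ge0$ we have

$$
\theta_t\nu_tA_t=1,\qquad \theta_t\nu_tA_{t-1}=1-\theta_t,\qquad y_t=(1-\theta_t)x_t+\theta_t\hat z_t . \tag{8}
$$

For $t\ge1$, substituting the definition of $\hat z_t$ into the last identity and solving for $y_t$ gives exactly Eq. (3). For $t=0$, both sides equal $x_0$. We also write

$$
\ell_t(u)=f(y_t)+\langle f'(y_t),u-y_t\rangle+h(u),\qquad
\varepsilon_t=\frac{(\|\Delta_t\|_*+M)^2}{2\eta_t}.
$$

By Eq. (1) and Eq. (2), $\ell_t+\mu V(\cdot,y_t)\le\phi$. Terms with coefficient $A_{-1}=0$ or $1-\theta_0=0$ are read as zero.

*Proof of Theorem 1.* Define

$$
\Psi_t(u)=\gamma_tV(u,x_0)+\sum_{i=0}^{t-1}\frac{\ell_i(u)+\mu V(u,y_i)+\langle\Delta_i,u-\hat z_i\rangle+\varepsilon_i}{\nu_i}.
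$$

Since $f'(y_i)+\Delta_i=G_i$, the function $\Psi_{t+1}$ differs from the objective in Eq. (4) by a constant. Also, $z_0=x_0$ minimizes $\Psi_0$. Hence each $\Psi_t$ is $(\mu A_{t-1}+\gamma_t)$-strongly convex and is minimized at $z_t$. We claim that

$$
\Psi_t(u)\ge A_{t-1}\phi(x_t)\qquad\text{for all }u\in\mathcal X,\ t\ge0. \tag{9}
$$

Eq. (6) follows from this claim at index $t+1$ and $u=x^*$, because $\ell_i(x^*)+\mu V(x^*,y_i)\le\phi(x^*)$.

For $t=0$, the claim says that $\gamma_0V(u,x_0)\ge0$. Assume it for $t$, and drop the subscript $t$ from $\theta,\nu,b,\eta,\varepsilon,\ell,\Delta,y,\hat z$. By Eq. (8) and $\nu\ge\theta$, the function $\theta\nu\Psi_t$ is strongly convex with modulus $(1-\theta)\mu+\theta\nu\gamma_t\ge b-\theta\mu$. By the induction hypothesis and $\phi\ge\ell$, its minimum is at least $(1-\theta)\ell(x_t)$. Proposition 1 therefore gives

$$
\theta\nu\Psi_t(u)\ge(1-\theta)\ell(x_t)+\frac{b-\theta\mu}{2}\|u-z_t\|^2. \tag{10}
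$$

Fix $u\in\mathcal X$, and let $w=(1-\theta)x_t+\theta u\in\mathcal X$ and $r=\|x_{t+1}-y\|$. By Eq. (8), $w-y=\theta(u-\hat z)$. Then

$$
\begin{aligned}
\theta\nu\Psi_{t+1}(u)-\theta\varepsilon
&\overset{(a)}{\ge}(1-\theta)\ell(x_t)+\theta\ell(u)+\theta\langle\Delta,u-\hat z\rangle+\frac{b-\theta\mu}{2}\|u-z_t\|^2+\frac{\theta\mu}{2}\|u-y\|^2\\
&\overset{(b)}{\ge}\ell(w)+\langle\Delta,w-y\rangle+\frac{b}{2\theta^2}\|w-y\|^2\\
&\overset{(c)}{\ge}\ell(x_{t+1})+\langle\Delta,x_{t+1}-y\rangle+\frac{b}{2\tau\theta^2}\,r^2\\
&\overset{(d)}{\ge}\phi(x_{t+1})-(\|\Delta\|_*+M)\,r+\frac{\eta}{2\theta}\,r^2\\
&\overset{(e)}{\ge}\phi(x_{t+1})-\theta\varepsilon .
\end{aligned}
$$

The five steps are justified as follows.

- (a) Use the definition of $\Psi_{t+1}$, $\gamma_{t+1}\ge\gamma_t$, Eq. (10), and the lower bound in Eq. (2).
- (b) Use the convexity of $\ell$ and of $\|\cdot\|^2$. The latter bounds the sum of the two squared terms from below by $\frac b2\|u-\hat z\|^2$.
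- (c) By Eq. (5), $x_{t+1}$ minimizes $\ell(\cdot)+\langle\Delta,\cdot-y\rangle+\frac{b}{\tau\theta^2}V(\cdot,y)$. Compare the values at $w$ and $x_{t+1}$, using the upper bound in Eq. (2) at $w$ and the lower bound at $x_{t+1}$.
- (d) Use the upper bound in Eq. (1), the inequality $\langle\Delta,x_{t+1}-y\rangle\ge-\|\Delta\|_*r$, and the identity $b/(\tau\theta^2)-L=\eta/\theta$.
- (e) Minimize the quadratic in $r$.

Cancelling $\theta\varepsilon$ and multiplying by $A_t$ proves Eq. (9) for $t+1$. This establishes Eq. (6).

For Eq. (7), let $R_{t+1}$ be the bracket in Eq. (6), and let $R_0=\gamma_0V(x^*,x_0)$. Both $R_t$ and the points $y_t,\hat z_t$ depend only on $\xi_0,\dots,\xi_{t-1}$. Integrating over $\xi_t$ alone, and using $(\|\Delta_t\|_*+M)^2\le2\|\Delta_t\|_*^2+2M^2$, gives

$$
\mathbb E_{\xi_t}R_{t+1}\le R_t+(\gamma_{t+1}-\gamma_t)V(x^*,x_0)+\frac{\sigma^2+M^2}{\eta_t\nu_t}.
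$$

Every $R_t$ is nonnegative, by Eq. (6) and the optimality of $x^*$. Tonelli's theorem thus lets us take full expectations and iterate, with no moment assumption on the iterates. It follows that $\mathbb ER_{t+1}$ is at most the bracket in Eq. (7), which completes the proof. ∎

The only earlier proof of Theorem 1 that we know is the one in [1]. It first proves a prox inequality for sums of Bregman distances with several centers, using the three-point identity and a subgradient optimality condition. It then bounds three pieces of $\phi(x_{t+1})$ separately, assembles and unrolls a recursion, and regroups the noise terms. Here Proposition 1 replaces the prox inequality. The splitting and regrouping are unnecessary, because each error term enters $\Psi_t$ in its final form and Eq. (9) has no remainder.

Several ingredients are inherited. The point $\hat z_t$, the comparison point $w$ (there with $u=z_{t+1}$) and the merging of squares in step (b) come from [1]. Absorbing $\|\Delta_t\|_*+M$ into surplus curvature, as in steps (d) and (e), is used in [1] and earlier by Lan [4]. Accelerated stochastic dual averaging was analyzed by Xiao [5], and stochastic estimate sequences for other algorithms appear in [6, 7].

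The proof never uses that $V$ is a Bregman distance. Theorem 1 therefore also holds for $V(x,y)=d(x-y)$, where $d$ is $1$-strongly convex on $\mathbb R^n$, possibly nondifferentiable, and satisfies $\frac12\|\cdot\|^2\le d\le\frac\tau2\|\cdot\|^2$. Such translated prox-functions are used in [8]. With this choice and $\mu>0$, solving Eq. (4) may require storing all previous $y_i$.

For completeness, we derive the two rates of [1] from Eq. (7).

**Corollary 1.** *In the setting of Section 1, let $\mu=0$, $\sigma+M>0$ and $x_0\ne x^*$. Take $\Gamma=L$ and $c=\frac{\sqrt\tau(\sigma+M)}{2\sqrt{V(x^*,x_0)}}$. Then, for $N\ge1$,*

$$
\mathbb E\,\phi(x_{N+1})-\phi(x^*)\le\frac{4\tau LV(x^*,x_0)}{N^2}+\frac{6(\sigma+M)\sqrt{\tau V(x^*,x_0)}}{\sqrt N}.
$$

*Proof.* Here $\frac1{\eta_i\nu_i}=\frac{\tau(i+2)}{4c\sqrt{i+1}}$. From $\sum_{i=0}^N(i+1)^{-1/2}\le2\sqrt{N+1}$ and $N(N+2)\le(N+1)^2$, we get

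$$
\theta_N\nu_N\sum_{i=0}^N\frac1{\eta_i\nu_i}\le\frac{2\tau}{c\sqrt N},\qquad
\theta_N\nu_N\gamma_{N+1}\le\frac{4\tau L}{N^2}+\frac{4c}{\sqrt N}.
$$

Insert these bounds and the value of $c$ into Eq. (7), and use $\sigma^2+M^2\le(\sigma+M)^2$. ∎

**Corollary 2.** *In the setting of Section 1, let $\mu>0$, and take $\Gamma=L$ and $c=0$. Then, for $N\ge1$,*

$$
\mathbb E\,\phi(x_{N+1})-\phi(x^*)\le\frac{4\tau LV(x^*,x_0)}{N^2}+\frac{4\tau(\sigma^2+M^2)}{\mu N}.
$$

*Proof.* Now $\gamma_{N+1}=\tau L$ and $\frac1{\eta_i\nu_i}=\frac{\tau\theta_i}{\mu\nu_i}\le\frac\tau\mu$. Apply Eq. (7) with $\theta_N\nu_N=\frac4{(N+1)(N+2)}$. ∎
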